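# Exact Distances of Low-Rank Metric Tensors on Neuromanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information matrix of a neural classifier has a lower bound obtained by keeping the top $k$ eigenpairs of the Fisher information of each prediction. We ask what distance this degenerate metric tensor measures, and we compute it for every $k$ and every pair of predictions. The truncation turns a prediction over $C$ classes into one over $k+1$ classes, which is determined by $k$ critical values of a polynomial. The distance is then the Fisher–Rao formula corrected by a planar area. For $k=1$ the probability simplex becomes a star with $C$ legs. Distances between $s$-sparse predictions are preserved exactly when $k\ge 2s-1$, and diffuse predictions become exponentially close to one another. The formula bounds distances on every neuromanifold and is exact for a linear head on linearly independent features. In contrast, truncating the Fisher information matrix of a generic saturated linear softmax model makes every distance zero once two directions are discarded.

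## 1 Introduction

A classifier with parameters $\theta$ maps an input $x$ to logits $z(x,\theta)\in\mathbb R^C$ and to the prediction $p(x,\theta)=\mathrm{SoftMax}(z(x,\theta))$. For a finite set of inputs $\mathcal D_x$, its Fisher information matrix (FIM) is

$$\mathcal F(\theta)=\sum_{x\in\mathcal D_x}\Big(\frac{\partial z}{\partial\theta}\Big)^{\!\top}\mathcal I(z)\,\frac{\partial z}{\partial\theta},\qquad \mathcal I(z)=\operatorname{diag}(p)-pp^\top .$$

It is the metric tensor of the parameter space, or *neuromanifold* (Amari, 2016). Sun (2025) calls the simplex equipped with $\mathcal I$ the *core*, and replaces $\mathcal I$ by its leading eigenpairs:

$$\mathcal I_k(z)=\sum_{j=1}^k\lambda_jv_jv_j^\top,\qquad \mathcal F^{\mathrm{LR}(k)}(\theta)=\sum_{x\in\mathcal D_x}\Big(\frac{\partial z}{\partial\theta}\Big)^{\!\top}\mathcal I_k(z)\,\frac{\partial z}{\partial\theta}\ \preceq\ \mathcal F(\theta).$$

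That paper bounds the error of $\mathcal F^{\mathrm{LR}(k)}$ at a fixed $\theta$ and estimates this tensor with one backward pass.

A metric tensor also assigns lengths to paths. *What distance does the low-rank bound measure?* In the core, we are asking for

$$d_k(p,q)=\inf\int_0^1\sqrt{\dot z^\top\mathcal I_k(z)\,\dot z}\;dt,\tag{1}$$

where the infimum is over Lipschitz logit paths from $p$ to $q$. Pointwise error bounds do not determine $d_k$. The discarded directions are free of charge and rotate as $p$ moves, so a path may use them to make long detours. By the Chow–Rashevskii theorem, one could even expect $d_k\equiv0$.

We answer the question completely. Our results are:

① a reduction of the rank-$k$ core to the Fisher geometry of $k+1$ classes;

② an exact formula for $d_k$, for all $C$, $k$, $p$ and $q$;

③ the exact rank needed for sparse predictions, and the exponential rate at which diffuse predictions collapse;

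④ the resulting distances on neuromanifolds, together with a proof that total collapse does occur, generically, when the FIM is truncated instead of the core.

Section 2 constructs the reduction, Section 3 computes $d_k$, and Section 4 treats networks. Earlier work is discussed in Section 5. All proofs are in the appendices.

### Notations and Conventions

Throughout, $1\le k\le C-1$. Probabilities and eigenvalues are sorted in *decreasing* order, opposite to Sun (2025):
$$p_{[1]}\ge\dots\ge p_{[C]},\qquad \lambda_1\ge\dots\ge\lambda_C=0 .$$
The all-ones vector is $\mathbf 1$. Squares and square roots of vectors are entrywise. The closed simplex on $n$ labels is $\Delta^{n-1}$, and $W_n=\{p\in\Delta^{n-1}:p_1>\dots>p_n>0\}$.

The Fisher–Rao distance is $d(p,q)=2\arccos\sum_i\sqrt{p_iq_i}$. Ties between eigenvalues do not affect (1), as shown in Appendix A. Since $d_k\le d_{k+1}\le\dots\le d_{C-1}=d$, the pseudo-distance $d_k$ extends continuously to the closed simplex.

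| Space | Tensor | Path distance |
|---|---|---|
| Core | $\mathcal I$ | $d$ |
| Core | $\mathcal I_k$ | $d_k$ |
| Neuromanifold | $\mathcal F^{\mathrm{LR}(k)}$ | $D_k$ |

## 2 Geometry of the Low-Rank Core

We attach to $p$ a polynomial and the magnitudes of its critical values:

$$f_p(t)=\prod_{i}(1-p_it),\qquad M_j(p)=\max_{1/p_{[j]}\,\le\, t\,\le\, 1/p_{[j+1]}}|f_p(t)| .$$

The function $M_j$ is defined and continuous wherever $p_{[j+1]}>0$. It vanishes exactly when $p_{[j]}=p_{[j+1]}$.

**Theorem 1 (Principal Coordinates).** *The functions $u_j=\log M_j$, $1\le j\le C-1$, form a diffeomorphism $W_C\to\mathbb R^{C-1}$. Let $S_j=\sum_ip_i/(p_i-\lambda_j)^2$. On $W_C$, for every $k$,*

$$dz^\top\mathcal I_k\,dz=\sum_{j=1}^k\frac{du_j^2}{S_j},\qquad\text{and}\qquad \frac{\partial\log S_j}{\partial u_l}=\frac{\lambda_j+\lambda_l}{S_l(\lambda_j-\lambda_l)^2}>0\quad(l\ne j).\tag{2}$$

Thus each of $v_1,\dots,v_{C-1}$ is proportional to a gradient, and motion in the discarded directions conserves $M_1,\dots,M_k$. Critical values are classical coordinates in other settings (Section 5). What we need here is that they follow the eigenvectors of $\mathcal I$, and that the derivative in (2) is positive.

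By Theorem 1 for $k+1$ classes, each $p\in W_C$ has a unique *reduction* $r(p)\in W_{k+1}$ with

$$M_j(r(p))=M_j(p),\qquad j=1,\dots,k.\tag{3}$$

For example, when $k=1$ the reduction of $(0.5,0.3,0.2)$ is approximately $(0.588,0.412)$.

**Proposition 2 (Reduction to $k+1$ Classes).**

*(a) On $W_C$, the pullback under $r$ of the Fisher metric of $\Delta^k$ is at most $dz^\top\mathcal I_k\,dz$.*

*(b) The map $r$ extends to a continuous, permutation-invariant map on $\Delta^{C-1}$. It satisfies $r_j\ge p_{[j]}$ for $j\le k+1$, and $0\le r_j-r_{j+1}\le p_{[j]}-p_{[j+1]}$ for $j\le k$.*

*(c) If $p_1\ge\dots\ge p_C$, then $d_k\big(p,(r(p),0,\dots,0)\big)=0$.*

A path can therefore move for free to a face with $k+1$ labels, and the coordinates $u_1,\dots,u_k$ are cheapest to change there. By (b), a prediction with at most $k+1$ nonzero entries reduces to its own sorted entries. By continuity, (3) holds whenever $p_{[k+1]}>0$.

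## 3 Distances in the Core Space

### 3.1 The Exact Formula

Between two arbitrary predictions the ranking of the labels changes, so we must record which labels lead. Sort the labels by $p$, and define $a(p)\in\mathbb R^C$ by giving the label of rank $j$ the value
$$\sqrt{r_{\min(j,k+1)}(p)} .$$
By Proposition 2(b), this is independent of how ties are sorted and is continuous in $p$. At most $k$ entries of $a(p)$ exceed its minimum.

Given $p$ and $q$, write $a=a(p)$, $b=a(q)$, $a_*=\min_ia_i$ and $b_*=\min_ib_i$. On the quadrant $Q=[a_*,\infty)\times[b_*,\infty)$ define

$$N(\xi,\eta)=\#\{i:\ a_i>\xi\ \text{ or }\ b_i>\eta\}.$$

Call $K\subseteq Q$ *admissible* if it is closed and convex and $Q\setminus K$ is bounded.

**Theorem 3 (Distance of the Rank-$k$ Core).** *For all $p,q\in\Delta^{C-1}$,*

$$d_k(p,q)=2\arccos\Big(a^\top b-(C-k-1)\,a_*b_*+\mathcal A(a,b)\Big),$$

*where*

$$\mathcal A(a,b)=\sup_{K\ \mathrm{admissible}}\ \iint_{Q\setminus K}\big(N(\xi,\eta)-k-1\big)\,d\xi\,d\eta\ \ge0 .$$

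*Moreover, $d_k(p,q)=0$ if and only if $a(p)=a(q)$.*

The first two terms play the role of the Bhattacharyya coefficient. The area term measures a shortcut: the label of rank $k+1$ can be exchanged for free, and a path can do so repeatedly. Since $N$ is nonincreasing in both variables and constant near the corner of $Q$,

$$\mathcal A(a,b)=0\iff N(a_*,b_*)\le k+1.\tag{4}$$

In particular, the area vanishes if the top-$k$ sets of $p$ and $q$ share at least $k-1$ labels.

*Remark.* The set $K$ is the epigraph of a convex function of one variable, and the integral is concave in that function. So (1), a nonconvex problem over paths in $\mathbb R^C$, reduces to a concave maximization in the plane that involves at most $2k$ labels.

For the rank-1 envelope of Sun (2025), the area term is always zero.

**Corollary 4 (The Rank-1 Core Is a Star).** *Let $\rho(p)=\arctan\sqrt{M_1(p)}$, with $\rho=\pi/2$ at one-hot vectors. Then*

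$$d_1(p,q)=\begin{cases}|\rho(p)-\rho(q)|&\text{if $p$ and $q$ share a most likely label,}\\ \rho(p)+\rho(q)&\text{otherwise.}\end{cases}$$

After points at distance zero are identified, the simplex is a star with $C$ legs of length $\pi/2$. Its center is the entire decision boundary. The envelope retains exactly the predicted label and the margin $\rho$.

### 3.2 Tightness of the Lower Bound

Write $p(T)=\sum_{i\in T}p_i$, and call $p$ *$s$-sparse* if it has at most $s$ nonzero entries.

**Corollary 5 (Peaked Predictions).**

*(a) For every set $T$ of $k+1$ labels,*
$$0\le d(p,q)-d_k(p,q)\le4\arccos\sqrt{p(T)}+4\arccos\sqrt{q(T)}.$$

*(b) If $p$ and $q$ are $k$-sparse, then $d_k(p,q)=d(p,q)$ if and only if the union of their supports has at most $k+1$ elements.*

*(c) Let $2\le s\le C/2$. Then $d_k=d$ on all pairs of $s$-sparse predictions if and only if $k\ge2s-1$.*

By (a), no detour through the interior shortens a distance within a face with $k+1$ labels. By (c), distances need about twice the rank that tensors do, because $\mathcal I_{s-1}=\mathcal I$ at every $s$-sparse point.

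The loss can be large. Theorem 3 and (4) give

$$\cos\frac{d_k(p,\mathbf 1/C)}2=\sum_{j=1}^{k+1}\sqrt{\frac{r_j(p)}{k+1}}.\tag{5}$$

Let $p$ and $q$ be uniform on two disjoint sets of $k$ labels. The truncation is exact at both points and $d(p,q)=\pi$. Yet (5) and the triangle inequality give $d_k(p,q)\le4\arcsin(1/\sqrt{k+1})$.

**Proposition 6 (Diffuse Predictions).** *If $\max_ip_i\le\varepsilon\le1/(2k)$, then*

$$d_k(p,\mathbf 1/C)\le2\arcsin\exp\Big(-\frac1{(k+1)\varepsilon}\Big).$$

*The exponent is optimal. For $p=\big(\varepsilon,\frac{1-\varepsilon}{C-1},\dots,\frac{1-\varepsilon}{C-1}\big)$,*
$$\liminf_{C\to\infty}d_k(p,\mathbf 1/C)\ge c_k\big(\varepsilon e^{-1/\varepsilon}\big)^{1/(k+1)},$$
*where $c_k>0$ depends only on $k$.*

For instance, any two predictions with all probabilities at most $0.05$ satisfy $d_1<2\cdot10^{-4}$, while their Fisher–Rao distance can be $\pi$.

## 4 Distances for Classifier Networks

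### 4.1 Truncating the Core

Assume each $z_x=z(x,\cdot)$ is locally Lipschitz, as it is for ReLU networks. The $\mathcal F^{\mathrm{LR}(k)}$-length of a Lipschitz parameter path is $\int_0^1(\sum_x\dot z_x^\top\mathcal I_k(z_x)\dot z_x)^{1/2}dt$. Let $D_k$ be the infimum of these lengths.

**Theorem 7 (Distance on the Neuromanifold).** *For every architecture and all $\theta,\theta'$,*

$$D_k(\theta,\theta')^2\ \ge\ \sum_{x\in\mathcal D_x}d_k\big(p(x,\theta),p(x,\theta')\big)^2 .$$

*Suppose further that $\theta=(V,\omega)$ and $z=V\phi(x,\omega)$, with $V$ unconstrained and $\phi$ locally Lipschitz. Equality holds if $\omega$ and $\omega'$ are joined by a Lipschitz path along which the features $\{\phi(x,\cdot)\}_{x\in\mathcal D_x}$ stay linearly independent.*

The right-hand side uses only the predictions of the two networks. It involves no Jacobian, and the case of equality shows that no larger function of the predictions is a bound for all architectures. By Corollary 4, changing the predicted labels on a set $B$ of inputs requires length at least $(\sum_{x\in B}\rho(p(x,\theta))^2)^{1/2}$, at every rank.

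### 4.2 Truncating the FIM

One could instead keep the top $k$ eigenpairs of $\mathcal F$ itself. Consider the simplest case, a single input and $z=A\theta$ with $A\in\mathbb R^{C\times(C-1)}$.

**Theorem 8 (Generic Collapse).** *Let $k\le C-3$. For Lebesgue-almost every $A$, the rank-$k$ spectral truncation of $\mathcal F(\theta)=A^\top\mathcal I(A\theta)A$, with ties broken by any Borel rule, gives path distance zero between every pair of parameters.*

For the same models, truncating the core gives $D_k(\theta,\theta')=d_k(p(\theta),p(\theta'))$ whenever $[A,\mathbf 1]$ is invertible. The two truncations coincide when the columns of $A$ are an orthonormal basis of $\mathbf 1^\perp$. Hence the geometry of Section 3 is exceptional: an arbitrarily small change in the inner product that defines the eigenvectors can destroy it.

## 5 Related Work

The closest work is Sun (2025), which introduces $\mathcal F^{\mathrm{LR}(k)}$ and bounds its pointwise error. Vu Khac Ky (2026) bounds the effect of truncating a fixed FIM on a Gaussian-width functional. Korbit and Zanon (2026) give another rank-1 lower bound for the core. It depends on a label $y$ and is the pullback of the Bernoulli Fisher metric under $p\mapsto p_y$, so its kernel is integrable by construction. Formulas and bounds for untruncated Fisher–Rao distances are collected by Miyamoto et al. (2023) and Nielsen (2024). We know of no earlier computation of $d_k$ for $k<C-1$, nor of a positive lower bound for it.

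Benfenati and Marta (2022) study pseudo-distances of networks whose degeneracy comes from pulling back a Riemannian metric. Integrability of Fisher-type distributions on the input space is examined by Grementieri and Fioresi (2021) and Tron and Fioresi (2024). Grey (2026) discusses the alternative between the Frobenius and Chow–Rashevskii theorems for active subspaces. Theorems 1 and 8 decide this alternative for our two truncations.

The ingredients of Theorem 1 are known, although we prove it directly. The eigenvectors of the multinomial covariance appear in Watson (1996) and Withers and Nadarajah (2014). Davis (1957) showed that a real polynomial with real critical points is determined by its sequence of critical values, up to an affine change of variable. Critical values serve as orthogonal coordinates on Frobenius manifolds (Dubrovin and Zhang, 1998). The computation behind (2) is of the Löwner and Gibbons–Tsarev type (Gibbons and Tsarev, 1996; Takasaki, 2012). Our contribution is the link to low-rank Fisher metrics and the results from Proposition 2 onward.

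The proof of Theorem 3 uses the standard Euclidean cone construction (Bridson and Haefliger, 1999, Chapter I.5). It leads to a shortest-path problem in glued orthants, reminiscent of the one for phylogenetic trees (Billera et al., 2001), but with a different gluing.

## 6 Conclusion

We have determined the distance measured by the low-rank bound on the softmax Fisher metric. It is faithful for predictions concentrated on a common set of $k+1$ labels, and exponentially small for diffuse predictions. Two limitations remain. For networks with linearly dependent features, Theorem 7 gives only a lower bound. Theorem 8 concerns linear models, and we have not proved the same collapse for deep architectures.

## A Ties in the Core Space

**Lemma 9.** *The length in (1) does not depend on how ties between eigenvalues are broken. The infimum is unchanged if it is restricted to paths whose coordinates are pairwise distinct for almost every $t$.*

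*Proof.* An eigenvector satisfies $(p_i-\lambda)v_i=p_i\,p^\top v$. If $\lambda$ is not an entry of $p$, this determines $v$ up to scale, so $\lambda$ is simple. Otherwise $p^\top v=0$, so $v$ is supported on $\{i:p_i=\lambda\}$ and sums to zero.

For almost every $t$, the equality $z_i(t)=z_j(t)$ implies $\dot z_i(t)=\dot z_j(t)$. At such times $\dot z$ is orthogonal to every multiple eigenspace, which proves the first claim. Every limit of truncations at nearby points is a truncation at $z(t)$. Hence $(z,v)\mapsto v^\top\mathcal I_k(z)v$ is also continuous at $(z(t),\dot z(t))$.

By Fubini's theorem, for almost every $c\in\mathbb R^C$ the path $z(t)+t(1-t)c$ has distinct coordinates for almost every $t$. As $c\to0$, its length tends to that of $z$ by dominated convergence. ∎

In particular, $d_k$ is invariant under permutations of the labels.

## B Proof of Theorem 1

**Eigenvectors.** Let $p\in W_C$ and $G(\lambda)=\sum_ip_i/(p_i-\lambda)$. The function $G$ has exactly one zero $\lambda_j$ in each interval $(p_{j+1},p_j)$, and $S_j=G'(\lambda_j)$. Put $w_j=(p_i/(p_i-\lambda_j))_{i}$, so that $\mathbf 1^\top w_j=0$.

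Summing $(p_i-\lambda_j)w_{ji}=p_i$ over $i$ gives $p^\top w_j=1$, and therefore $\mathcal Iw_j=\lambda_jw_j$. So these zeros are the nonzero eigenvalues of $\mathcal I$. From $w_{ji}=1+\lambda_j/(p_i-\lambda_j)$ we get $\|w_j\|^2=\lambda_jS_j$.

Since $tf_p'(t)/f_p(t)=G(1/t)$, the maximum defining $M_j$ is attained at the nondegenerate critical point $t=1/\lambda_j$. The motion of a critical point does not contribute to the differential of its critical value. Thus

$$du_j=\sum_i\frac{dp_i}{p_i-\lambda_j}=w_j^\top d\log p=w_j^\top dz .$$

It follows that $\lambda_j(v_j^\top dz)^2=du_j^2/S_j$, which is the first identity in (2). The $w_j$ are an orthogonal basis of $\mathbf 1^\perp$, so $u$ is a local diffeomorphism. Because $dp=\mathcal I\,dz$, we also have

$$\frac{\partial p_i}{\partial u_l}=\frac{(\mathcal Iw_l)_i}{\|w_l\|^2}=\frac{p_i}{S_l\,(p_i-\lambda_l)}.\tag{6}$$

**Global coordinates.** Let $p\in W_C$ tend to a boundary point $\bar p$ with $m$ positive entries. If $m=C$, two entries of $\bar p$ coincide, so some $M_j(p)\to0$. If $m<C$, then $\liminf M_m(p)\ge|f_{\bar p}(t)|$ for every $t>1/\bar p_m$, so $M_m(p)\to\infty$. Hence $u$ is proper. A proper local diffeomorphism from a connected manifold to $\mathbb R^{C-1}$ is a covering of a simply connected space, and so is a diffeomorphism.

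**Monotonicity.** Write $\partial_l=\partial/\partial u_l$. At fixed $\lambda$, equation (6), partial fractions and $G(\lambda_l)=0$ give

$$S_l\,\partial_lG(\lambda)=-\lambda\sum_i\frac{p_i}{(p_i-\lambda)^2(p_i-\lambda_l)}=-\lambda\,\frac{d}{d\lambda}\frac{G(\lambda)}{\lambda-\lambda_l}=-\alpha G'+\beta G,$$

where $\alpha=\lambda/(\lambda-\lambda_l)$ and $\beta=\lambda/(\lambda-\lambda_l)^2$. For $j\neq l$, differentiating $G(\lambda_j)=0$ yields $S_l\,\partial_l\lambda_j=\alpha(\lambda_j)$. With all terms evaluated at $\lambda_j$,

$$S_l\,\partial_lS_j=\alpha G''+(-\alpha G'+\beta G)'=(\beta-\alpha')S_j=\frac{\lambda_j+\lambda_l}{(\lambda_j-\lambda_l)^2}\,S_j .\qquad∎$$

## C Proof of Proposition 2

For $k=C-1$ the map $r$ is sorting, so assume $k\le C-2$.

**Removing one class.** Start at $p\in W_C$, fix $u_1,\dots,u_{C-2}$, and let $u_{C-1}\to\infty$. By (6), the entries $p_1,\dots,p_{C-1}$ increase and $p_C$ decreases. The gaps $p_i-p_{i+1}$ with $i\le C-2$ decrease, because $x/(x-\lambda_{C-1})$ is decreasing for $x>\lambda_{C-1}$. By (2), $S_1,\dots,S_{C-2}$ increase.

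The curve therefore has a limit. Its last entry is zero, since otherwise $M_{C-1}$ would stay bounded. Write the limit as $(p',0)$. By continuity, $M_j(p')=M_j(p)>0$ for $j\le C-2$, so $p'\in W_{C-1}$. The simple zeros $\lambda_1,\dots,\lambda_{C-2}$ of $G$ converge to those for $p'$. Hence $S_j(p)\le S_j(p')$ for $j\le C-2$.

Repeating this step until $k+1$ classes remain produces $r(p)$. This proves the inequalities in (b) on $W_C$, and shows that $S_j(p)\le S_j(r(p))$ for $j\le k$.

**(a)** By Theorem 1, the pullback is $\sum_{j\le k}du_j^2/S_j(r(p))\le\sum_{j\le k}du_j^2/S_j(p)$.

**(b)** The set $\{\sqrt p:p\in W_C\}$ is spherically convex. By (a) and $\mathcal I_k\preceq\mathcal I$, the map $r$ is 1-Lipschitz for the Fisher–Rao distances. It extends to the closure of $W_C$, and then to $\Delta^{C-1}$ by sorting. The inequalities pass to the limit.

**(c)** For $p\in W_C$, the fiber of $r$ through $p$ is diffeomorphic to $\mathbb R^{C-1-k}$, and $\mathcal I_k$ vanishes along it. So its closure has $d_k$-diameter zero. By the first step, this closure contains $(p',0)$ for every $p'\in W_{C-1}$ that has the same $u_1,\dots,u_k$ as $p$. By induction on $C$ it contains $(r(p),0,\dots,0)$. The remaining sorted $p$ follow by continuity. ∎

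## D Proof of Theorem 3

Put $m=C-k-1$. Let $Y$ be the cone of vectors $y\in[0,\infty)^C$ with at most $k$ entries above $y_*=\min_iy_i$, and set
$$\langle y,y'\rangle=y^\top y'-m\,y_*y'_* .$$
For a set $T$ of $k+1$ labels, let $Y_T$ consist of those $y\in Y$ whose entries above $y_*$ all have labels in $T$. Let $y_T$ be $y$ with the entries outside $T$ replaced by zero. On $Y_T$ we have $\langle y,y'\rangle=y_T^\top y'_T$. In particular, $\langle a(p),a(p)\rangle=1$.

For a Lipschitz path $\gamma$ in $Y$, define $|\dot\gamma|^2=\|\dot\gamma\|^2-m\dot\gamma_*^2$. Almost everywhere, $\gamma_i=\gamma_*$ implies $\dot\gamma_i=\dot\gamma_*$. Therefore, for almost every $t$ and every $T$ with $\gamma(t)\in Y_T$,

$$|\dot\gamma|^2=\sum_{i\in T}\dot\gamma_i^2\ \ge\ \|\dot\gamma\|^2/C.\tag{7}$$

Let $E(a,b)$ be the infimum of the energy $\int_0^1|\dot\gamma|^2dt$ over Lipschitz paths in $Y$ from $a$ to $b$. By reparametrization, $\sqrt E$ is the infimum of the lengths $\int|\dot\gamma|\,dt$. We will show that

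$$E(a,b)=2-2\langle a,b\rangle-2\mathcal A(a,b)\qquad\text{and}\qquad E(a,b)=2-2\cos\frac{d_k(p,q)}2.\tag{8}$$

These identities give the formula. They also give the last claim of the theorem, since by (7) we have $E(a,b)=0$ exactly when $a=b$.

### Step 1: The energy of a concave function is an area

For a concave Lipschitz function $c$ on $[0,1]$, put

$$K(c)=\{(\xi,\eta):(1-t)\xi+t\eta\ge c(t)\ \text{ for all }t\in[0,1]\},\qquad Q(c)=[c(0),\infty)\times[c(1),\infty).$$

We claim that $Q(c)\setminus K(c)$ is bounded and that

$$\int_0^1\dot c^2\,dt=(c(1)-c(0))^2+2\operatorname{area}\big(Q(c)\setminus K(c)\big).\tag{9}$$

Use the area-preserving coordinates $(\xi,s)$ with $s=\eta-\xi$, and let $\delta=c(1)-c(0)$. By concavity, $K(c)$ is given by $\xi\ge c(0)+\int_0^1(\dot c-s)_+dt$. The quadrant $Q(c)$ is given by $\xi\ge c(0)+(\delta-s)_+$. The two thresholds agree for $|s|\ge L$, where $L$ is the Lipschitz constant of $c$. Integrating their difference over $s\ge-L$ gives
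$$\tfrac12\int_0^1(\dot c+L)^2dt-\tfrac12(\delta+L)^2=\tfrac12\Big(\int_0^1\dot c^2dt-\delta^2\Big),$$
which proves (9).

Now let $Q_i=[a_i,\infty)\times[b_i,\infty)$. Each point of $Q$ lies in exactly $C-N$ of these quadrants. For admissible $K$, write $\mathcal A_K=\iint_{Q\setminus K}(N-k-1)$. Then

$$\sum_i\Big[(b_i-a_i)^2+2\operatorname{area}(Q_i\setminus K)\Big]-m\Big[(b_*-a_*)^2+2\operatorname{area}(Q\setminus K)\Big]=2-2\langle a,b\rangle-2\mathcal A_K.\tag{10}$$

### Step 2: Every path gives a convex set

Let $\gamma$ join $a$ to $b$ in $Y$, and let $c$ be the least concave majorant of $\gamma_*$. The function $c$ is Lipschitz, has endpoint values $a_*$ and $b_*$, and is affine on each component of $\{c>\gamma_*\}$. Put $\tilde\gamma_i=\max(\gamma_i,c)$. We claim that

$$\int_0^1|\dot\gamma|^2\ \ge\ \sum_i\int_0^1\dot{\tilde\gamma}_i^{\,2}-m\int_0^1\dot c^2.\tag{11}$$

On $\{c=\gamma_*\}$ the two integrands agree almost everywhere. Let $J$ be a component of the complement, and let $s$ be the slope of $c$ on $J$. At both ends of $J$ we have $\tilde\gamma=\gamma$ and $c=\gamma_*$. Subtracting $s$ from every velocity therefore changes the two integrals over $J$ by the same amount.

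After this subtraction, the left integrand is $\sum_{i\in T}(\dot\gamma_i-s)^2$, where $\gamma(t)\in Y_T$. The right integrand is $\sum_{i:\gamma_i>c}(\dot\gamma_i-s)^2$. Since $\gamma_i>c$ implies $i\in T$, inequality (11) follows.

Let $c_i$ be the least concave majorant of $\tilde\gamma_i$. By Jensen's inequality on each interval where they differ, $\int\dot c_i^2\le\int\dot{\tilde\gamma}_i^{\,2}$. Also $Q(c_i)=Q_i$, and $c_i\ge c$ gives $K(c_i)\subseteq K(c)$. By (9), the right side of (11) is at least the left side of (10) with $K=K(c)$. Hence $E\ge2-2\langle a,b\rangle-2\mathcal A$.

### Step 3: Every convex set gives a path

The integrand $N-k-1$ is bounded, so $\mathcal A$ is also the supremum over admissible sets with polygonal boundary. Fix such a set $K$.

The set $P=\{N\le k\}\subseteq Q$ is a finite union of quadrants, namely the intersections of $C-k$ of the $Q_i$. It contains every point of $Q$ with $\xi\ge\max_ia_i$ or $\eta\ge\max_ib_i$. Consequently $K'=\operatorname{conv}(K\cap P)$ is admissible and polygonal, and its vertices lie in $P$. We have $K'\subseteq K$ and $N\ge k+1$ on $K\setminus K'$, so $\mathcal A_{K'}\ge\mathcal A_K$. Define

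$$c(t)=\min_{K'}\big((1-t)\xi+t\eta\big),\qquad\gamma_i(t)=\min_{K'\cap Q_i}\big((1-t)\xi+t\eta\big).$$

These functions are concave and piecewise linear, with $K(c)=K'$ and $K(\gamma_i)=K'\cap Q_i$. They satisfy $\gamma_i\ge c\ge0$, $\gamma(0)=a$ and $\gamma(1)=b$.

For each $t$, the minimum defining $c(t)$ is attained at a vertex of $K'$. That vertex lies in at least $C-k$ of the $Q_i$, and for those labels $\gamma_i(t)=c(t)$. So $\gamma$ lies in $Y$ and $\gamma_*=c$. By (9) and (10), its energy is $2-2\langle a,b\rangle-2\mathcal A_{K'}$.

This proves the first identity in (8), and shows that piecewise linear paths suffice in the definition of $E$. Since $\langle a,b\rangle\ge(k+1)a_*b_*\ge0$, we also have $E\le2$.

### Step 4: Exchanging the last label is free

We claim that

$$y\in Y_T\cap Y_{T'},\quad\langle y,y\rangle=1\quad\Longrightarrow\quad d_k(y_T^2,\,y_{T'}^2)=0.\tag{12}$$

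One passes from $T$ to $T'$ by exchanging one label of value $y_*$ at a time. After relabeling, it suffices to show that $d_k(\bar r,\tau\bar r)=0$. Here $\bar r=(r,0,\dots,0)$ with $r\in\Delta^k$ sorted, and $\tau$ swaps the labels $k+1$ and $k+2$. By continuity we may assume $r\in W_{k+1}$.

Take a point of $W_C$ with reduction $r$, and let $u_{k+1}\to-\infty$ with the other coordinates fixed. By (6), $p_{k+2}$ increases along this curve. Any limit point $\bar p$ thus has $\bar p_{k+2}>0$ and $M_{k+1}(\bar p)=0$, so $\tau\bar p=\bar p$. Proposition 2(c) gives $d_k(\bar r,\bar p)=0$. Applying $\tau$ gives $d_k(\tau\bar r,\bar p)=0$, which proves (12).

### Step 5: From the cone to the simplex

For a path $\gamma$ in $Y\setminus\{0\}$, put $R=\langle\gamma,\gamma\rangle^{1/2}$ and $\hat\gamma=\gamma/R$, and let $\varphi(t)$ be the length of $\hat\gamma$ up to time $t$. Then $|\dot\gamma|^2=\dot R^2+R^2\dot\varphi^2$. So $\gamma$ has the same length as the planar curve with polar coordinates $(R,\varphi)$.

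*Lower bound on $d_k$.* Let $p,q$ be interior points, and take a logit path as in Lemma 9, of length $L<2\pi$. By Proposition 2(a), the continuous map $z\mapsto a(\mathrm{SoftMax}(z))$ has bounded derivative on each of the convex regions where the coordinates are strictly ordered. It is therefore Lipschitz. Again by Proposition 2(a), and by (7), the image of the path has length $\ell\le L/2$, because the Fisher speed of $r$ is twice the Euclidean speed of $\sqrt r$.

Multiply this image path by $R=\cos(\ell/2)/\cos(\varphi-\ell/2)$. Its planar curve is now a chord of the unit circle, so $\sqrt E\le2\sin(\ell/2)\le 2\sin(L/4)$. Hence $E\le2-2\cos(d_k/2)$.

For boundary points, approximate $p$ and $q$ by interior points sorted in the same respective orders. The inequality passes to the limit by the triangle inequality, since $\sqrt{E(y,y')}\le\|y_T-y'_T\|$ on $Y_T$.

*Upper bound on $d_k$.* Take a piecewise linear path $\gamma$ from $a$ to $b$ whose length $\Lambda$ is close to $\sqrt E\le\sqrt2$. A path through the origin has length at least $2$. So does a path along which $\varphi$ reaches $\pi$, at a radius $R_0$ say, since $(1+R_0)+|1-R_0|\ge2$. Thus $\hat\gamma$ is defined, its length $\ell$ is less than $\pi$, and $\Lambda^2\ge2-2\cos\ell$.

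Split $\gamma$ into finitely many pieces, each lying in one $Y_T$. On such a piece, $\hat\gamma_T^2$ is a path in the simplex whose Fisher–Rao length is twice the length of $\hat\gamma$ there. By (12), consecutive pieces are joined at $d_k$-distance zero. By Proposition 2(c) and (12), the two ends are at $d_k$-distance zero from $p$ and $q$. Since $d_k\le d$, we obtain $d_k(p,q)\le2\ell$. Letting $\Lambda\to\sqrt E$ gives $E\ge2-2\cos(d_k/2)$, which completes (8). ∎

## E Proof of Corollary 4

For $r\in\Delta^1$ we have $M_1(r)=(r_1-r_2)^2/(4r_1r_2)$. By (3), $r_1(p)-r_2(p)=\sin\rho(p)$, and this also holds at one-hot vectors. Hence

$$\sqrt{r(p)}=\Big(\cos\big(\tfrac\pi4-\tfrac{\rho(p)}2\big),\ \sin\big(\tfrac\pi4-\tfrac{\rho(p)}2\big)\Big).$$

The area term vanishes by (4). Write $r=r(p)$ and $r'=r(q)$. If the top labels agree, then
$$\langle a,b\rangle=\sqrt{r_1r_1'}+\sqrt{r_2r_2'}=\cos\tfrac{\rho(p)-\rho(q)}2 .$$
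Otherwise,
$$\langle a,b\rangle=\sqrt{r_1r_2'}+\sqrt{r_2r_1'}=\cos\tfrac{\rho(p)+\rho(q)}2.\qquad∎$$

## F Proof of Corollary 5

**(a)** Suppose first that $p$ and $q$ are supported in $T$. By Proposition 2(b), $a,b\in Y_T$ with $a_T=\sqrt p$ and $b_T=\sqrt q$. Theorem 3 and (4) then give $d_k(p,q)=d(p,q)$.

In general, choose $p',q'$ supported in $T$ with $d(p,p')=2\arccos\sqrt{p(T)}$ and $d(q,q')=2\arccos\sqrt{q(T)}$. Conditioning on $T$ achieves this, and any choice does if the mass of $T$ is zero. With $\delta=d(p,p')+d(q,q')$,
$$d_k(p,q)\ge d_k(p',q')-\delta=d(p',q')-\delta\ge d(p,q)-2\delta .$$

**(b)** Here $a=\sqrt p$, $b=\sqrt q$ and $a_*=b_*=0$, so $\cos(d_k/2)=\cos(d/2)+\mathcal A$. The number $N(0,0)$ is the size of the union of the supports, and (4) applies.

**(c)** If $k\ge2s-1$, use (a). If $k\le2s-2$, take $p,q$ with disjoint supports of size $s$. Then $d_k(p,q)\le d_{2s-2}(p,q)<d(p,q)$ by (b). ∎

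## G Proof of Proposition 6

Put $n=k+1$ and $r=r(p)$. The vector $p$ has at least $2k\ge n$ positive entries, so (3) holds.

Let $t\in[1/p_{[1]},1/p_{[n]}]$. Then $t\ge1/\varepsilon$, and at most $k$ of the numbers $p_it$ exceed $1$. Using $1-x\le e^{-x}$ and $x-1\le e^{x-2}$,

$$\log|f_p(t)|\le-t+2\sum_i(p_it-1)_+\le-t+2k\varepsilon\,(t-1/\varepsilon)\le-1/\varepsilon .$$

By (3), $|f_r|\le e^{-1/\varepsilon}$ on $[1/r_1,1/r_n]$, while $f_r(0)=1$.

Let $\kappa=(\sqrt{r_1}-\sqrt{r_n})/(\sqrt{r_1}+\sqrt{r_n})$. If $\kappa=0$, the distance is zero by (5). Otherwise we use Chebyshev's growth bound: a real polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^n$ for $|x|\ge1$. Rescaling $[1/r_1,1/r_n]$ to $[-1,1]$ sends $0$ to a point with $|x|=(r_1+r_n)/(r_1-r_n)$, where this bound equals $\kappa^{-n}$. Hence $\kappa\le e^{-1/(n\varepsilon)}$.

With $\mu=(\sqrt{r_1}+\sqrt{r_n})/2$, we have $\|\sqrt r-\mu\mathbf 1\|\le\kappa\|\mu\mathbf 1\|$. So the angle between $\sqrt r$ and $\mathbf 1$ is at most $\arcsin\kappa$. By (5), that angle is $d_k(p,\mathbf 1/C)/2$, which proves the upper bound.

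For the stated example, as $C\to\infty$,
$$M_1(p)\ge|f_p(1+1/\varepsilon)|\longrightarrow\varepsilon\,e^{\varepsilon-1/\varepsilon}.$$
On $[1/r_1,1/r_n]$, each factor of $f_r$ is at most $r_1/r_n-1$ in magnitude. Thus $r_1/r_n-1\ge M_1(p)^{1/n}$. The function $r_1/r_n-1$ vanishes at the uniform vector and is Lipschitz near it. So (5) gives $d_k(p,\mathbf 1/C)\ge c_k\min\{1,\,r_1/r_n-1\}$, and the lower bound follows. ∎

## H Proof of Theorem 7

Along a parameter path, put $\sigma_x=(\dot z_x^\top\mathcal I_k\dot z_x)^{1/2}$. Minkowski's integral inequality gives
$$\int_0^1\Big(\sum_x\sigma_x^2\Big)^{1/2}dt\ \ge\ \Big(\sum_x\Big(\int_0^1\sigma_x\,dt\Big)^2\Big)^{1/2}.$$
Each inner integral is at least the corresponding $d_k$, which proves the bound.

For equality, fix $\epsilon>0$. For each $x$, choose a Lipschitz logit path from $z(x,\theta)$ to $z(x,\theta')$ of length less than $d_k+\epsilon$. Adding multiples of $\mathbf 1$ is free, so the endpoints can be matched exactly. Reparametrize the path proportionally to the arc length of $\sigma_x+\delta\|\dot z_x\|$, with $\delta>0$ small. It remains Lipschitz, and now $\sigma_x\le d_k+2\epsilon$ almost everywhere.

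Let $Z(t)$ have these paths as its columns. Let $\Phi(t)$ have the columns $\phi(x,\omega(t))$ along the given path from $\omega$ to $\omega'$. Since $\Phi$ has full column rank, $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$ is Lipschitz in $t$. Set

$$V(t)=Z(t)\Phi^+(t)+\big((1-t)V+tV'\big)\big(I-\Phi(t)\Phi^+(t)\big).$$

Then $V(0)=V$, $V(1)=V'$ and $V(t)\Phi(t)=Z(t)$. The path $(V(t),\omega(t))$ has length at most $(\sum_x(d_k+2\epsilon)^2)^{1/2}$. Let $\epsilon\to0$. ∎

## I Proof of Theorem 8

Put $n=C-1\ge3$. Call a smooth field of symmetric $n\times n$ matrices *generating* at a point if its spectrum is simple there, and the eigenvector fields of its two smallest eigenvalues, together with their iterated Lie brackets, span $\mathbb R^n$ there. This condition is open in the $C^\infty$ topology and does not depend on how the eigenvectors are normalized.

We use the Chow–Rashevskii theorem (Montgomery, 2002, Chapter 2): if smooth vector fields and their iterated brackets span the tangent space at every point of a connected manifold, then any two points are joined by a piecewise smooth path tangent to their span.

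**A generating model.** Let $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$ with $\delta_1>\dots>\delta_n>0$, and let $h$ be a unit vector with nonzero entries. Consider the field
$$H(y)=D+s\,hh^\top,\qquad s=h^\top y .$$
Near $s=0$, let $\mu_1(s)>\mu_2(s)$ be its two smallest eigenvalues. Normalize their eigenvectors $X_1(s),X_2(s)$ by $h^\top X_j=1$.

The difference $X=X_1-X_2$ lies in $h^\perp$, and all these fields depend only on $s$. Hence bracketing $X$ with $X_1$ a total of $l$ times gives the derivative $X^{(l)}(s)$. By analyticity, $H$ is generating at $0$ provided the curve $X(s)$ spans $h^\perp$. For this it suffices that its first $n-1$ coordinates be linearly independent functions of $s$.

The equation $(D-\mu_j)X_j=-sh$ shows that, for $i\le n-2$, the $i$-th coordinate of $X$ is
$$-s\,h_i\,(\mu_1-\mu_2)\,g_i(s),\qquad g_i=\frac1{(\delta_i-\mu_1)(\delta_i-\mu_2)}.$$
These coordinates vanish at $s=0$, whereas coordinate $n-1$ equals $1/h_{n-1}$ there. So it suffices that $g_1,\dots,g_{n-2}$ be linearly independent.

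As $h_1,\dots,h_{n-2}\to0$, the function $g_i$ converges near $s=0$, with all its derivatives, to
$$\frac1{(\delta_i-\delta_{n-1})(\delta_i-\delta_n)(1-sR_i)},\qquad R_i=\frac{h_{n-1}^2}{\delta_i-\delta_{n-1}}+\frac{h_n^2}{\delta_i-\delta_n}.$$
The $R_i$ are distinct, so the Wronskian of the limits at $0$ is a nonzero multiple of a Vandermonde determinant. We can therefore fix $h$ so that $H$ is generating at $0$.

**A generating softmax model.** Take $p=(\tau,\frac{1-\tau}n,\dots,\frac{1-\tau}n)$ and $A_0=\operatorname{diag}(p)^{-1/2}U$, where the columns of $U$ are an orthonormal basis of $\sqrt p^{\,\perp}$. The rows $\psi_i$ of $A_0$ satisfy
$$\sum_ip_i\psi_i=0,\qquad\sum_ip_i\psi_i\psi_i^\top=I,\qquad\|\psi_i\|^2=1/p_i-1 .$$
Choose $U$ so that $\psi_1$ is a positive multiple of $h$, and let $A=A_0(I+\epsilon D)^{1/2}$. The derivative of a covariance in the natural parameters is the third central moment. So, as $\epsilon\to0$,

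$$\frac{A^\top\,\mathcal I(\log p+\epsilon\sqrt\tau\,Ay)\,A-I}{\epsilon}\ \longrightarrow\ D+\sqrt\tau\sum_ip_i\,(\psi_i^\top y)\,\psi_i\psi_i^\top$$

locally in $C^\infty$. As $\tau\to0$, the right side tends to $H(y)$.

The generating property is unaffected by adding a multiple of $I$, multiplying by a positive constant, or dilating the variable. Choosing $\tau$ small and then $\epsilon$ small, we obtain a pair $(A,p)$ for which $y\mapsto A^\top\mathcal I(\log p+Ay)A$ is generating at $0$.

**Genericity.** Let $\Omega$ be the set of pairs $(A,p)$, with $p$ interior, for which $A^\top\mathcal IA$ is invertible and has simple spectrum. It is open and has full measure.

The map $(A,p)\mapsto(\mathcal I^{1/2}A,\ \mathbf 1^\top A,\ p)$ identifies $\Omega$ with the product of a convex set and the set of invertible maps $\mathbb R^n\to\mathbf 1^\perp$ with distinct singular values. By the singular value decomposition, $\Omega$ has two components. Negating a column of $A$ exchanges them and preserves the generating property, so both contain a generating pair.

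The squared determinant of a fixed list of $n$ iterated brackets of the unit eigenvector fields is real analytic on $\Omega$. Hence almost every pair is generating. When $[A,\mathbf 1]$ is invertible, $\theta\mapsto p$ is a diffeomorphism onto the open simplex. By Fubini's theorem, for almost every $A$ the field $\mathcal F$ is generating at almost every $\theta$.

**Collapse.** Fix such an $A$ and a point $\theta_0$. Let $\chi(\theta)$ be the truncated path distance from $\theta_0$ to $\theta$. It is Lipschitz, because $\mathcal F$ is bounded. Since $k\le n-2$, the two lowest eigenvectors lie in the kernel of the truncation. By the Chow–Rashevskii theorem, $\chi$ is constant near every generating point. So $\nabla\chi=0$ almost everywhere, and $\chi\equiv\chi(\theta_0)=0$. ∎
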